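\documentclass[11pt, a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\eqdef}{\triangleq}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sol}{\mathcal{S}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\emph{Proof.}}{\hfill$\square$\medskip}

\begin{document}

\title{Shortest Parametric Active-Set Paths for Monotone
Generalized Nash Equilibrium Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much can be gained by tuning the free vector $d>0$ in the homotopy of gPAQ, the parametric active-set method of Bemporad and Tatarenko~(2026) for strongly monotone linear-quadratic games. For potential games, we show that some $d$ makes the method add the optimal constraints one at a time and never drop any. For asymmetric games, a path that never drops a constraint still exists if ties are allowed. Our main result is that removing the ties can have an exponential cost, however $d$ is chosen. We construct a strongly monotone game with $n$ variables and $n$ bound constraints whose path has a single breakpoint when the entries of $d$ are equal, and $2^{\Omega(n)}$ breakpoints for every other $d>0$. As a consequence, there are positive definite linear complementarity problems on which Lemke's algorithm with lexicographic tie-breaking takes exponentially many pivots for every positive covering vector.
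\end{abstract}

\section{Introduction}
Parametric active-set methods solve a convex quadratic program (QP) by deforming a trivial problem into the given one and following the piecewise-affine path of solutions~\cite{Bes96,FKPBD14}. Bemporad and Tatarenko~\cite{BT26} recently extended this approach to strongly monotone linear-quadratic generalized Nash equilibrium problems (LQ-GNEPs). Their algorithm, gPAQ, has the same pivot rules and the same termination bound as in the QP case, although the pseudogradient matrix of a game need not be symmetric. By comparison, the analogous extension of the Goldfarb--Idnani method loses its convergence guarantee~\cite{Bem26}.

The homotopy of gPAQ contains an arbitrary vector $d>0$ of initial slacks, which is used in~\cite{BT26} to avoid ties between pivots. The same vector also determines the length of the path. It is therefore natural to ask how short the path is for the \emph{best} tie-free $d$, and whether this quantity too is unaffected by asymmetry.

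In terms of linear complementarity problems (LCPs), $d$ is the covering vector of Lemke's algorithm~\cite{Lem65,CPS92}. The exponential examples of Murty~\cite{Mur78}, of Fathi~\cite{Fat79} for symmetric positive definite matrices, and of Fearnley, Jurdzi\'nski, and Savani~\cite{FJS10} all use one specific covering vector, a limitation stressed in~\cite{FJS10}. Covering vectors that give linearly many pivots are known for special classes of matrices~\cite{PC85,ACP16}. Short admissible pivot sequences exist more generally~\cite{FLN97}, but they need not follow a homotopy. For the Lemke--Howson method, which offers finitely many starting choices, there are examples in which every choice is bad~\cite{Mor94,SvS06}.

The closest results concern the shadow simplex method. Black~\cite{Bla24} and Black and Xue~\cite{BX26} construct polytopes on which the parametric path is exponentially long for every admissible auxiliary objective. In those results the feasible set is fixed. The vector $d$ instead moves each constraint independently, so it can dismantle the structure that makes the path long. In fact, we prove that no analogous example exists for gPAQ applied to strictly convex QPs.

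We show that asymmetry changes the length of the best tie-free path from linear to exponential. Every feasible strongly monotone LQ-GNEP with $n$ variables has a $d$ whose path has at most $n$ breakpoints, and for potential games this path can be chosen without ties (Section~\ref{sec:short}). The main contribution is a family of games in which \emph{every} $d$ outside one ray gives $2^{\Omega(n)}$ breakpoints, while on that ray all constraints tie (Sections~\ref{sec:turning} and~\ref{sec:long}). To our knowledge, this is the first superpolynomial lower bound for Lemke's algorithm on positive definite matrices, or even on P-matrices, that holds for all positive covering vectors at once, including those chosen with knowledge of the solution. Section~\ref{sec:conclusion} discusses the limits of the results.

\subsection{Notation}
A prime denotes transposition, $(a,b)$ stacks two vectors, and $\one$ is a vector of ones. Index sets used as subscripts select rows and columns. We write $M\succ0$ if $x'Mx>0$ for all $x\ne0$, without requiring symmetry. This property passes to inverses, principal submatrices, and Schur complements. We identify $\rr^2$ with $\cc$, with imaginary unit $\imath$, Euclidean inner product $\langle\cdot,\cdot\rangle$, and norm $|\cdot|$. Thus $e^{\imath\phi}$ is also a $2\times2$ rotation matrix, and $e^{\imath\phi}\succ0$ for $|\phi|<\pi/2$. The \emph{pieces} of a continuous piecewise-affine curve are the maximal intervals on which it is affine.

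\section{Problem formulation and preliminaries}
\label{sec:problem}
We consider LQ-GNEPs with joint decision $x\in\rr^n$, pseudogradient $Cx+c$, and shared constraints $Ax\le b$, $A\in\rr^{m\times n}$. The diagonal blocks of $C$ are the players' Hessians, and the game is a \emph{potential game} if $C=C'$. A variational equilibrium $x^\star$ and its multiplier $\lambda^\star$ satisfy the Karush--Kuhn--Tucker (KKT) conditions
\[
 Cx^\star+c+A'\lambda^\star=0,\qquad 0\le\lambda^\star\perp b-Ax^\star\ge0 .
\]
\begin{assumption}\label{ass:strong}
$C\succ0$ and the set $\{x:\ Ax\le b\}$ is nonempty.
\end{assumption}
Under Assumption~\ref{ass:strong}, $x^\star$ exists and is unique~\cite[Thm.~2.3.3]{FP03}.

\subsection{Parametric homotopy}
Given $d>0$, gPAQ replaces $c$ by $tc$ and $b$ by $(1-t)d+tb$, and follows the equilibrium from $t=0$, where no constraint is active, to $t=1$. After eliminating $x=-C^{-1}(tc+A'\lambda)$, the multipliers $\lambda$ and the slacks $w$ solve
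\begin{equation}\label{eq:lcp}
\begin{aligned}
 &0\le\lambda\perp w=(1-t)d+tq+M\lambda\ge0\\
 &M\eqdef AC^{-1}A',\qquad q\eqdef b+AC^{-1}c .
\end{aligned}
\end{equation}
An \emph{event} occurs when a positive slack or a positive multiplier reaches zero. We call $d$ \emph{tie-free} if no two events occur at the same $t<1$. This is part of the nondegeneracy hypothesis of the termination theorem in~\cite{BT26}. Each breakpoint of the path requires at least one pivot.

\subsection{Two continuity properties}
The lower bound is built from auxiliary variational inequalities. Let $P=\{x:\ Dx\le f\}$ with $f>0$, and let $G\succ0$. For an \emph{input} vector $p$, we denote by $\sol(P,G,p)$ the unique $x$ for which there is a multiplier $\mu$ with
\begin{equation}\label{eq:vi}
 p-Gx=D'\mu,\qquad 0\le\mu\perp f-Dx\ge0 .
\end{equation}
We call $\nu\eqdef p-Gx$ the \emph{reaction}. It lies in the normal cone of $P$ at $x$.

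\begin{lemma}\label{lem:cont}
Let a sequence of data $(D,f,G,p)$ converge to a limit with $f>0$ and $G\succ0$. Then the solutions converge to the solution of the limit problem. Any corresponding multipliers are bounded, and their accumulation points are multipliers of the limit problem.
\end{lemma}
\begin{proof}
By~\eqref{eq:vi}, $x'Gx+f'\mu=p'x$, which bounds $x$ and $\mu$. Every accumulation point satisfies~\eqref{eq:vi} for the limit data, and the solution $x$ is unique.
\end{proof}

In particular, if inputs $p(t)$, $t\ge0$, converge locally uniformly to a continuous input, then the solutions and the reactions also converge locally uniformly.

\begin{lemma}\label{lem:lsc}
If curves with at most $k$ pieces converge pointwise on an interval to a continuous curve, then the limit has at most $k$ pieces.
\end{lemma}
\begin{proof}
Along a subsequence, the breakpoints converge in $[-\infty,\infty]$. The limit curve is affine between consecutive limits of breakpoints.
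\end{proof}

\section{Short paths}
\label{sec:short}
We construct $d$ backwards from the solution. The next lemma selects the constraints that enter last. Up to scaling, its vector $p$ is a symmetric Nash equilibrium~\cite{Nas51} of the two-player symmetric game with payoffs $N_{ij}/\lambda_i^\star$. When $N=N'$, a pure equilibrium exists.

\begin{lemma}\label{lem:nash}
Let $N\succ0$ and $\lambda^\star>0$. There is $p\ge0$, $p\ne0$, such that $\lambda^\star-Np$ is zero on the support of $p$ and positive elsewhere. If $N=N'$, then $p$ can be chosen with only one nonzero entry.
\end{lemma}
\begin{proof}
If $N=N'$, let $i$ maximize $N_{ii}/(\lambda^\star_i)^2$, and let $p_i=\lambda_i^\star/N_{ii}$ be the only nonzero entry of $p$. For $j\ne i$,
\[
 N_{ji}p_i<\sqrt{N_{ii}N_{jj}}\,\lambda_i^\star/N_{ii}\le\lambda_j^\star .
\]
The general case follows from a parity argument, see Appendix~\ref{app:nash}.
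\end{proof}

\begin{lemma}\label{lem:nested}
Let $M\succ0$ and $\lambda^\star>0$. There are $d>0$ and numbers $\theta_i>0$ such that the solution of
\[
 0\le\lambda\perp w=\theta d+M(\lambda-\lambda^\star)\ge0
\]
satisfies $\lambda_i>0$ for $0\le\theta<\theta_i$ and $w_i>0$ for $\theta>\theta_i$. If $M=M'$, the $\theta_i$ can be chosen distinct.
\end{lemma}
\begin{proof}
We use induction on the order of $M$. Take $p$ from Lemma~\ref{lem:nash} with $N=M^{-1}$. Let $S$ be its support, $T$ the complement of $S$, and $\lambda^\circ\eqdef\lambda^\star-M^{-1}p$. If $T=\varnothing$, take $d=p$ and $\theta_i=1$.

Otherwise, let $\hat d$, $\hat\theta_i$, and $\hat\lambda(\theta)$ be given by the induction hypothesis for $M_{TT}$ and $\lambda_T^\circ$, and let $h\eqdef M_{TT}^{-1}\hat d$. Extend $\hat\lambda$ and $h$ by zeros on $S$. The piecewise-affine function $\delta(\theta)\eqdef\hat\lambda(\theta)-\lambda^\circ+\theta h$ vanishes for $\theta\le\min_i\hat\theta_i$, and is therefore $O(\theta)$ on $[0,\infty)$. For small $\epsilon>0$ set $d\eqdef p+\epsilon Mh$, which is positive because $p_S>0$ and $d_T=\epsilon\hat d$. Define
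\[
\begin{aligned}
 \lambda&=(1-\theta)\lambda^\star+\theta(\lambda^\circ-\epsilon h),& w&=0 &&\text{for }\theta\le1\\
 \lambda&=\hat\lambda(\epsilon\theta),& w&=(\theta-1)p+M\delta(\epsilon\theta)&&\text{for }\theta\ge1 .
\end{aligned}
\]
Both pairs satisfy $w=\theta d+M(\lambda-\lambda^\star)$. For $\theta<1$ we have $\lambda>0$. For $\theta\ge1$ we have $\lambda_S=0$, and $(\lambda_T,w_T)$ solves the smaller problem at $\epsilon\theta$. Moreover, $w_S>0$ for $\theta>1$: the term $\delta(\epsilon\theta)$ vanishes for $\theta\le2$, while for $\theta\ge2$ it is $O(\epsilon\theta)$ and $(\theta-1)p_S\ge\theta p_S/2$. The claim follows with $\theta_i=1$ on $S$ and $\theta_i=\hat\theta_i/\epsilon>1$ on $T$. If $M=M'$, then $|S|=1$ at every step.
\end{proof}

By Carath\'eodory's theorem, the game has a multiplier $\lambda^\star$ whose support $J$ indexes linearly independent rows of $A$. In particular, $|J|\le\min\{m,n\}$.

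\begin{theorem}\label{thm:short}
Let Assumption~\ref{ass:strong} hold, and let $J$ be as above. Then:
\begin{itemize}
\item[($i$)] there is $d>0$ such that, for $t<1$, only constraints in $J$ become active and none is dropped, so that the path has at most $|J|$ breakpoints;
\item[($ii$)] if $C=C'$, this $d$ can be chosen tie-free, and gPAQ then terminates after exactly $|J|$ pivots.
\end{itemize}
\end{theorem}
\begin{proof}
Divide~\eqref{eq:lcp} by $t$ and set $\theta=(1-t)/t$. In the rescaled variables, $w=(b-Ax^\star)+\theta d+M(\lambda-\lambda^\star)$, and the first term vanishes on $J$. Choose $d_J$ by applying Lemma~\ref{lem:nested} to $M_{JJ}\succ0$ and $\lambda_J^\star$, and set $\lambda_i=0$ for $i\notin J$. Since $\lambda(\theta)-\lambda^\star=O(\theta)$ on $[0,\infty)$, a sufficiently large $d_i$ keeps $w_i>0$ for all $\theta>0$ and $i\notin J$. The only events are thus the entries of the constraints $i\in J$ at $t=1/(1+\theta_i)$.
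\end{proof}

\section{Turning reactions}
\label{sec:turning}
The lower bound rests on a simple effect of asymmetry: under an input $t\beta$, the solution can be forced to slide along the boundary after reaching it, whatever the direction $\beta$.

We say that a continuous curve $s(t)\in\cc$ \emph{turns by $\theta$} if there is a compact interval on which $s\ne0$ and a continuous argument of $s$ takes two values that differ by more than $\theta$. This property is stable under small uniform perturbations on that interval.

Let $Q_k\eqdef\{y\in\cc:\ \langle\chi_i,y\rangle\le1,\ i=1,\ldots,k\}$, $\chi_i\eqdef e^{2\pi\imath i/k}$, be the regular $k$-gon. Suppose that $\nu(t)$ is normal to $Q_k$ at $y(t)$ and turns by $2\pi l/k$. Then the direction of $\nu$ crosses at least $l$ consecutive normals $\chi_i$. For each of them, $y$ \emph{traverses edge $i$}: there is an interval on which $\nu\neq0$ makes an angle less than $2\pi/k$ with $\chi_i$, and $y$ moves within that edge from one endpoint to the other. The same holds if the edges are translated by small time-dependent amounts.

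\begin{lemma}\label{lem:planar}
Let $Q$ be a polygon with $\{|y|\le1\}\subseteq Q\subseteq\{|y|\le E\}$, let $0<\phi<\pi/2$ and $a\ne0$, and let $y(t)=\sol(Q,e^{\imath\phi},te^{\imath\phi}a)$. Then $ta-y(t)$ turns by every $\theta<\phi-\arccos(1/E)$.
\end{lemma}
\begin{proof}
Let $t_1a\in\partial Q$, $t_1>0$. For $t>t_1$, the reaction $\nu=e^{\imath\phi}(ta-y)$ is a nonzero normal at $y$. Hence $\langle\nu,y\rangle\ge|\nu|$, and the angle between $\nu$ and $y$ is at most $\arccos(1/E)$. As $t\downarrow t_1$, $y$ tends to $t_1a$. As $t\to\infty$, the angle between $\nu$ and $a$ tends to $\phi$.
\end{proof}

The next lemma produces one planar signal that turns for every input direction in a polytope of any even dimension.

\begin{lemma}\label{lem:signal}
Let $R\subset\cc^r$ be a polytope with
\begin{equation}\label{eq:flat}
 \Bigl\{\rho:\ \sum_j|\rho_j|\le1\Bigr\}\subseteq R\subseteq\Bigl\{\rho:\ \max_j|\rho_j|\le E\Bigr\}.
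\end{equation}
There are $G_R\succ0$, a linear map $F:\cc^r\to\cc$, and $T>1$ such that, for every $a\in\partial R$, the signal
\[
 s(t)\eqdef F\bigl(ta-\sol(R,G_R,tG_Ra)\bigr)
\]
vanishes on $[0,1]$ and turns by $1/(2E)$ on a subinterval of $[1,T]$ on which $|s|\ge1$.
\end{lemma}
\begin{proof}
We give the coordinate planes widely separated weights and reduce to Lemma~\ref{lem:planar}, see Appendix~\ref{app:signal}.
\end{proof}

\begin{lemma}\label{lem:module}
For all $r\ge1$ and $k\ge6$ there is $G\succ0$ such that, for every $\beta\ne0$, the $y$-component of the reaction at $(\rho,y)=\sol([-1,1]^{2r}\times Q_k,G,t\beta)$ turns by $1/5$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:signal} to $R=[-1,1]^{2r}$ with $E=2$, and set
\[
 G(\rho,y)\eqdef\bigl(\Lambda G_R\rho,\ \Gamma F\rho+e^{\imath\pi/3}y\bigr).
\]
For any $\Gamma$, we have $G\succ0$ when $\Lambda$ is large. Write $\beta=G(a,a_0)$. Since the feasible set is a product, $\rho(t)=\sol(R,G_R,tG_Ra)$, and
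\[
 \nu_y(t)=\Gamma s(t)+e^{\imath\pi/3}(ta_0-y(t)).
\]
As long as $s=0$, $y(t)$ is the path of Lemma~\ref{lem:planar} for $Q_k$ and $\phi=\pi/3$, whose angle bound is $\pi/3-\pi/k>1/5$. This settles the case $a=0$.

Otherwise, rescale time so that $a\in\partial R$. By Lemma~\ref{lem:planar} and compactness of the unit circle, there is $T_0$, independent of $\Gamma$, such that $\nu_y$ turns by $1/5$ within $[0,1]$ whenever $|a_0|\ge T_0$. If $|a_0|<T_0$, then $|\nu_y-\Gamma s|\le TT_0+2$ on $[1,T]$. As $s$ turns by $1/4$ on an interval where $|s|\ge1$, a single sufficiently large $\Gamma$ makes $\nu_y$ turn by $1/5$ for all such $a$ and $a_0$.
\end{proof}

\section{Long paths}
\label{sec:long}
Throughout this section, $\ell\ge100$ is a sufficiently large even integer, and
\[
 m_0\eqdef12000\,\ell,\qquad n\eqdef2m_0+1,\qquad\kappa\eqdef2^{\ell-1}/\ell^3 .
\]
All other parameters are chosen after $\ell$, in the order in which they are fixed below.

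We first build a polytope on which every input $t\beta$ makes the solution slide while $2\ell$ prescribed constraints stay active. A small perturbation of these constraints then folds the slide into $\kappa$ pieces. This would suffice if $d$ could only change the linear term, but $d$ can also move the constraints and undo the folds. We therefore place a copy of the construction at each end of the homotopy, in such a way that a direction which undoes the folds of one copy acts as an input to the other.

\subsection{Sliding along many constraints}
For $i=1,\ldots,100$ and $j=1,\ldots,2\ell$, introduce the variables
\[
 h_i=(\xi_i,y_i)\in[-1,1]^{2\ell}\times Q_\ell,\qquad g_{ij}\in[-1,1]^2 .
\]
Introduce one more variable $v\in\cc$, subject to
\begin{equation}\label{eq:bundle}
 \langle\chi_i,v\rangle+\epsilon(\xi_{ij}-\bar\xi_i)\le1\qquad\text{for all }i,j
\end{equation}
where the $\chi_i$ are the normals of $Q_{100}$ and $\bar\xi_i$ is the mean of the entries of $\xi_i$. For small $\epsilon>0$, these constraints confine $v$ to the polygon obtained by moving each edge of $Q_{100}$ inwards by at most $2\epsilon$.

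Let $H$ be the resulting polytope of vectors $x=(h_1,\ldots,h_{100},g,v)$. It has dimension $600\ell+202$ and is given by $1500\ell$ inequalities with right-hand side $1$, whose normals sum to zero. Let $G_1$ and $G_2$ be the matrices of Lemma~\ref{lem:module} for $[-1,1]^{2\ell}\times Q_\ell$ and $[-1,1]^{400\ell}\times Q_{100}$, and define
\[
 Gx\eqdef\bigl(\Lambda G_1h_1,\ldots,\Lambda G_1h_{100},\ G_2(g,v)-\Gamma(Y,0)\bigr),\qquad Y_{ij}\eqdef y_i .
\]
We fix $\Gamma$ in the proof of Proposition~\ref{prop:sweep}, then take $\Lambda$ large enough that $G\succ0$, and then choose $\epsilon$.

For even $k$, let $\varphi_k(y)\eqdef\frac12+\frac14\langle e^{\imath\pi/k},y\rangle$. For $k\in\{100,\ell\}$, this function maps $Q_k$ into $(0,1)$, and along each edge it varies by at least $\frac12\tan\frac\pi k\sin\frac\pi k>3/k^2$. For each $i$ we define two \emph{chains} of functions $\sigma_0,\sigma_1,\ldots,\sigma_{2\ell}$ of $x$:
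\begin{subequations}
\begin{align}
 \sigma_0&=\varphi_\ell(y_i), & \sigma_j&=1-\|g_{ij}\|_\infty \label{eq:chain-a}\\
 \sigma_0&=\varphi_{100}(v), & \sigma_j&=1-\langle\chi_i,v\rangle-\epsilon(\xi_{ij}-\bar\xi_i).\label{eq:chain-b}
\end{align}
\end{subequations}
In both, $\sigma_0$ is affine and each $\sigma_j$, $j\ge1$, is the minimum of at most four slacks of $H$. No inequality of $H$ is used twice.

A chain is \emph{loaded} at an input $p$ if, for every multiplier of $\sol(H,G,p)$ and every $j\ge1$, some inequality defining $\sigma_j$ has a positive multiplier. A continuous input $p(t)$ is \emph{sweeping} if, on some compact interval, one chain stays loaded while its function $\sigma_0$ takes two values that differ by more than $\ell^{-3}$. We write $\iota s$ for the vector whose $y_1$-component is $s\in\cc$ and whose other components are zero.

\begin{proposition}\label{prop:sweep}
The parameters $\Gamma,\Lambda,\epsilon$ can be chosen so that:
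\begin{itemize}
\item[($i$)] a continuous input $\tau(t)\beta+\iota s(t)$ with $\tau(t)\ge0$ is sweeping whenever the reaction on some $y_i$ turns by $2\pi/\ell$;
\item[($ii$)] there is $T_1$ such that every input $t\beta$ with $\|\beta\|=1$ is sweeping within $[0,T_1]$.
\end{itemize}
\end{proposition}
\begin{proof}
($i$) The variable $y_i$ traverses an edge of $Q_\ell$. The reaction on $g_{ij}$ is
\[
 \tau(t)\beta_{g_{ij}}+\Gamma y_i-[G_2(g,v)]_{g_{ij}}
\]
and its last term is bounded independently of $\Gamma,\Lambda,\epsilon$, and of the input. This reaction can therefore vanish only when $y_i$ is within $O(1/\Gamma)$ of the set $\{-\tau\beta_{g_{ij}}:\tau\ge0\}$. On the edge, this confines $y_i$ to a segment of length $O(1/\Gamma)$. Fix $\Gamma$ so that these $2\ell$ segments cover at most a quarter of the edge. They leave free a closed segment of relative length $1/(3\ell)$. While $y_i$ crosses it, the reactions on all $g_{ij}$ are nonzero, so chain~\eqref{eq:chain-a} is loaded, and $\sigma_0$ varies by more than $\ell^{-3}$.

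($ii$) By Lemma~\ref{lem:cont}, an interval on which $t\beta$ is sweeping also works for all nearby $\beta$. By compactness, it suffices to show that for small $\epsilon$ every input $t\beta$, $\beta\ne0$, is sweeping. Suppose instead that there is a sequence $\epsilon\to0$ with directions $\beta\ne0$ that are not. We pass to subsequences as needed.

Let $\beta_i$ and $\beta_v$ be the components of $\beta$ on $h_i$ and $v$. Let $\mu_i\in\rr^{2\ell}$ be multipliers of~\eqref{eq:bundle}, with mean $\bar\mu_i$. Every $z\in\cc$ has a unique representation $\sum_i\omega_i(z)\chi_i$ with $\omega_i(z)\ge0$ supported on at most two consecutive indices. The functions $\omega_i$ are Lipschitz and positively homogeneous. The reaction on $v$ is $\nu_v=t\beta_v+O(1)$, so that
\begin{equation}\label{eq:load}
 \one'\mu_i=\omega_i(\nu_v)\le t\,\omega_i(\beta_v)+O(1)
\end{equation}
uniformly in $t$, $\beta$, and $\epsilon$. The $h_i$-components of~\eqref{eq:vi} give
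\begin{equation}\label{eq:hi}
 h_i=\sol\bigl([-1,1]^{2\ell}\times Q_\ell,\ \Lambda G_1,\ t\beta_i-\epsilon(\mu_i-\bar\mu_i\one,0)\bigr).
\end{equation}

\emph{Case 1: $\|\beta_i\|>\sqrt\epsilon\,\omega_i(\beta_v)$ for some fixed $i$.}
Rescale time so that $\|\beta_i\|=1$, and let $\beta_i$ converge. By~\eqref{eq:load}, the last term in the input of~\eqref{eq:hi} has norm at most $t\sqrt\epsilon+O(\epsilon)$. Lemmas~\ref{lem:cont} and~\ref{lem:module} show that the reaction on $y_i$ eventually turns by $1/5>2\pi/\ell$. By ($i$), the input is sweeping, a contradiction.

\emph{Case 2: $\|\beta_i\|\le\sqrt\epsilon\,\omega_i(\beta_v)$ for all $i$.}
Rescale time so that $\|\beta\|=1$, and let $\beta$ converge. In the limit problem, $\epsilon=0$ and all $\beta_i=0$. Hence all $h_i=0$, and $(g,v)$ follows the path of Lemma~\ref{lem:module} for a nonzero direction. By Lemma~\ref{lem:cont}, $\nu_v$ eventually turns by $1/5>3\cdot2\pi/100$, so $v$ traverses three edges. At least one of them, say edge $i$, has $\omega_i(\beta_v)=0$. For this edge, $\beta_i=0$ \emph{exactly}.

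Multiplying the stationarity condition of~\eqref{eq:hi} by $h_i$ now gives
\[
 \Lambda h_i'G_1h_i+\epsilon\sum_j\mu_{ij}(\xi_{ij}-\bar\xi_i)\le0 .
\]
The sum is nonnegative, because $\mu_{ij}>0$ only when $\xi_{ij}$ is a largest entry of $\xi_i$. Thus $h_i=0$. This is an interior point in~\eqref{eq:hi}, so stationarity forces $\mu_i=\bar\mu_i\one$. While $v$ traverses edge $i$, we have $\one'\mu_i=\omega_i(\nu_v)>0$. Chain~\eqref{eq:chain-b} is therefore loaded, and its $\sigma_0$ varies by more than $3/100^2-O(\epsilon)>\ell^{-3}$. This is again a contradiction.
\end{proof}

\subsection{Folding the chains}
We now fix $H$ and $G$ and perturb the chains so that they iterate the tent map $\psi(s)\eqdef|2s-1|$. Producing exponentially many pieces from few inequalities by repeated folding is a classical device~\cite{AZ99,BN01}.

For small $\eta>0$, let $s_j\eqdef\sigma_j/\eta^j$. In every chain, replace the constraints $\sigma_{2j-1}\ge0$ and $\sigma_{2j}\ge0$, $j=1,\ldots,\ell$, respectively by
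\begin{equation}\label{eq:fold}
 s_{2j-1}+s_{2j-2}\ge1,\qquad s_{2j}+2\min\{s_{2j-2},s_{2j-1}\}\ge1 .
\end{equation}
Multiply these constraints by $\eta^{2j-1}$ and $\eta^{2j}$, and expand all minima. Each original inequality of a chain is then replaced by at most eight affine inequalities that converge to it as $\eta\to0$. Repeat rows so that every inequality of $H$ gives exactly eight, and scale all right-hand sides to $1$. The rows now sum to $O(\eta)$, and we subtract this sum from one row that belongs to no chain. We obtain
\[
 H_\eta\eqdef\{x:\ D_\eta x\le\one\},\qquad D_\eta'\one=0,\qquad D_\eta\to D_0
\]
where $D_\eta$ has $m_0$ rows and $D_0$ lists each row of $H$ eight times.

\begin{lemma}\label{lem:fold}
Along a sequence $\eta\to0$, let continuous inputs $p_\eta$ converge locally uniformly to a sweeping input, and let $x_\eta(t)=\sol(H_\eta,G,p_\eta(t))$. For small $\eta$, any partition of $[0,\infty)$ into intervals on each of which $x_\eta$ stays on a line has at least $\kappa$ members.
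\end{lemma}
\begin{proof}
Take the chain and the compact interval $I$ on which the limit input is sweeping. For small $\eta$, all constraints~\eqref{eq:fold} of this chain hold with equality throughout $I$. Otherwise one of them would be slack along a subsequence of pairs $(\eta,t)$ with $t$ converging in $I$. Its rows would have zero multipliers, and by Lemma~\ref{lem:cont} the chain would not be loaded in the limit.

The equalities give $s_{2j}=\psi(s_{2j-2})$, hence $s_{2\ell}=\psi^\ell(\sigma_0)$ on $x_\eta(I)$, where $\psi^\ell$ is the $\ell$th iterate. For small $\eta$, the values of $\sigma_0$ on $x_\eta(I)$ fill a subinterval of $[0,1]$ of length more than $\ell^{-3}$. On a line segment contained in $x_\eta(I)$, the function $\sigma_0$ is affine and $s_{2\ell}$ is concave, so $\psi^\ell$ is concave on the corresponding range of $\sigma_0$. Since $\psi^\ell$ has a strict local minimum at each odd multiple of $2^{-\ell}$ in $[0,1]$, this range has length at most $2^{1-\ell}$. At least $\ell^{-3}/2^{1-\ell}=\kappa$ segments are therefore needed.
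\end{proof}

\subsection{A self-dual polytope}
The next step enlarges $H_\eta$ to a polytope that coincides with its Gale dual, in the sense of~\eqref{eq:selfdual} below, while keeping all paths long.

\begin{proposition}\label{prop:selfdual}
There are $u\in\rr^n$, $u>0$, a symmetric permutation matrix $\Pi$, a matrix $B\in\rr^{n\times m_0}$, and $\widehat G\succ0$ such that
\begin{equation}\label{eq:selfdual}
 \Pi u=u,\qquad B'u=0,\qquad B'\Pi B=0,\qquad B'B=I
\end{equation}
and such that, with $P\eqdef\{x:\ Bx\le u\}$, the path $\sol(P,\widehat G,t\beta)$, $t\ge0$, has at least $\kappa$ pieces for every $\beta\ne0$.
\end{proposition}
\begin{proof}
\emph{The polytope.}
The matrix $D_0$ has full column rank, so $\ker D_0'$ has even dimension $2r=m_0-600\ell-202\ge m_0/2$. This space has an orthonormal basis matrix $U$ with all entries at most $m_0^{-1/4}$ in absolute value. Indeed, for a uniformly random basis, the spherical cap bound~\cite[Lemma~2.2]{Bal97} shows that a given entry exceeds $\delta$ in absolute value with probability at most $2e^{-r\delta^2}$, and $2m_0^2e^{-\sqrt{m_0}/4}<1$.

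Let $Z_0\eqdef\frac13m_0^{1/4}U$, and let $Z_\eta\to Z_0$ be its orthogonal projection onto $\ker D_\eta'$. For $\rho\in\cc^r$ write $z=Z_\eta\rho$, $\bar z=\one'z/m_0$, and $\zeta=1-\bar z/2$. Define
\[
 R_\eta\eqdef\{\rho:\ z\ge-\one,\ \bar z\le1/2\}.
\]
On $R_\eta$ we have $\zeta\in[\frac34,\frac32]$ and $\|z\|_1\le\frac52m_0$. The set $R_0$ satisfies~\eqref{eq:flat} with $E=12\sqrt{m_0}$. The first inclusion holds because $\sum_j|\rho_j|\le1$ gives $\|z\|_\infty\le\sqrt2/3<1/2$. The second follows from $\rho=3m_0^{-1/4}U'z$ and the bound on $\|z\|_1$. Set
\[
 B(\rho,x)\eqdef\bigl(D_\eta x+\tfrac12\bar z\one,\ -z,\ \sqrt{m_0}\,\bar z\bigr),\qquad
 u\eqdef\bigl(\one,\one,\tfrac12\sqrt{m_0}\bigr)
\]
and let $\Pi$ exchange the first two blocks. Then $B$ has rank $m_0$, and $D_\eta'\one=0$ and $D_\eta'z=0$ give the first three identities in~\eqref{eq:selfdual}. The last identity is obtained at the end by a linear change of variables, which replaces $\widehat G$ by a congruent matrix and preserves the number of pieces. The polytope is
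\[
 P=\{(\rho,x):\ \rho\in R_\eta,\ x/\zeta\in H_\eta\}.
\]

\emph{The matrix.}
Take $G_R,F,T$ from Lemma~\ref{lem:signal} for $R_0$, and define
\[
 \widehat G(\rho,x)\eqdef\bigl(\eta^{-1}G_R\rho,\ Gx+\widehat\Gamma\,\iota F\rho\bigr).
\]
The gain $\widehat\Gamma$ is fixed below, independently of $\eta$, so $\widehat G\succ0$ for small $\eta$. Write $\beta=\widehat G(a,a_0)$, and let $\mu$ be a multiplier of $D_\eta x\le\zeta\one$. The conditions~\eqref{eq:vi} split into
\begin{equation}\label{eq:split}
\begin{aligned}
 x/\zeta&=\sol(H_\eta,G,p_\eta(t)),\qquad p_\eta(t)\eqdef\bigl(tGa_0+\widehat\Gamma\,\iota F(ta-\rho)\bigr)/\zeta\\
 \rho&=\sol\Bigl(R_\eta,\ G_R,\ tG_Ra-\eta\,\frac{\one'\mu}{2m_0}Z_\eta'\one\Bigr).
\end{aligned}
\end{equation}

\emph{All paths are long.}
Suppose that along a sequence $\eta\to0$ there are directions whose paths have fewer than $\kappa$ pieces. After normalizing and passing to a subsequence, $(a,a_0)\to(\bar a,\bar a_0)\ne0$, where $\bar a=0$ or $\bar a\in\partial R_0$. On bounded time intervals $p_\eta$ is bounded, hence so is $\mu$. By~\eqref{eq:split} and Lemma~\ref{lem:cont}, locally uniformly,
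\[
 \rho\to\sol(R_0,G_R,tG_R\bar a),\qquad p_\eta\to p\eqdef\bigl(tG\bar a_0+\widehat\Gamma\,\iota s(t)\bigr)/\zeta(t)
\]
where $s$ is the signal for $\bar a$ and $\zeta(t)$ is the limit of $\zeta$. We claim that $p$ is sweeping.

If $\bar a=0$, then $p=tG\bar a_0$, and Proposition~\ref{prop:sweep}($ii$) applies. If $\bar a\in\partial R_0$ and $\|G\bar a_0\|\ge2T_1$, then on $[0,1]$ we have $s=0$, and $t/\zeta(t)$ increases from $0$ to at least $2/3$ because $\zeta$ is affine there. Proposition~\ref{prop:sweep}($ii$) applies again. In the remaining case, the reaction on $y_1$ under the input $p$ is $\widehat\Gamma s/\zeta+O(1)$ on $[1,T]$, with a constant independent of $\widehat\Gamma$, $\bar a$, and $\bar a_0$. Fix $\widehat\Gamma$ so large that this reaction always turns by $1/(3E)$. For large $\ell$ we have $1/(3E)=1/(36\sqrt{m_0})\ge2\pi/\ell$, and Proposition~\ref{prop:sweep}($i$) proves the claim.

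On each piece of $(\rho,x)$, the curve $x/\zeta$ stays on a line. Lemma~\ref{lem:fold} then gives at least $\kappa$ pieces, a contradiction.
\end{proof}

\subsection{Main result}
We now combine two copies of $P$ into one LCP.

\begin{proposition}\label{prop:lines}
There is $M\succ0$ of order $n$, with $M^{-1}\one>0$, such that for every $r\in\rr^n$ that is not a multiple of $\one$, the solution of
\begin{equation}\label{eq:line}
 0\le\lambda\perp w=r-\tau\one+M\lambda\ge0,\qquad\tau\in\rr
\end{equation}
has at least $\kappa$ pieces as a function of $\tau$.
\end{proposition}
\begin{proof}
Let $\widetilde B\eqdef\Pi B$. By~\eqref{eq:selfdual}, $u/\|u\|$ and the columns of $B$ and $\widetilde B$ form an orthonormal basis of $\rr^n$. For $L>0$ define
\[
 N\eqdef\frac{uu'}{u'u}+L\,B\widehat G^{-1}B'+\frac1L\widetilde B\widehat G\widetilde B' .
\]
Then $N\succ0$, $Nu=u$, and $N^{-1}=\Pi N\Pi$. We show that, for large $L$, the solution of
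\begin{equation}\label{eq:line-u}
 0\le w\perp\lambda=\tau u+N(w-r)\ge0
\end{equation}
has at least $\kappa$ pieces whenever $r$ is not a multiple of $u$. The proposition follows with $M^{-1}=\diag(u)N\diag(u)$, after replacing $w_i,r_i,\lambda_i$ by $w_i/u_i$, $r_i/u_i$, $u_i\lambda_i$.

By shifting $\tau$ we can assume $u'r=0$ and write
\[
 r=L^{-1}B\beta-\widetilde B\widehat G^{-1}\tilde\beta,\qquad\text{so that}\qquad Nr=B\widehat G^{-1}\beta-L^{-1}\widetilde B\tilde\beta .
\]
The substitution $(\lambda,w,r,\tau)\mapsto(\Pi w,\Pi\lambda,-\Pi Nr,-\tau)$ preserves~\eqref{eq:line-u} and exchanges $\beta$ with $\tilde\beta$. Since~\eqref{eq:line-u} is also positively homogeneous, we can assume $\|\beta\|=1\ge\|\tilde\beta\|$.

Suppose that along a sequence $L\to\infty$ there are such vectors giving fewer than $\kappa$ pieces, with $\beta\to\bar\beta$. For $\tau>0$ set
\[
 t=1/\tau,\qquad\mu=Ltw,\qquad x=\widehat G^{-1}(t\beta-B'\mu).
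\]
If $w$ is affine in $\tau$, then $x$ is affine in $t$, so $x(t)$ has fewer than $\kappa$ pieces. Multiplying~\eqref{eq:line-u} by $t$ gives
\begin{equation}\label{eq:limit}
 0\le\mu\perp u-Bx+\Delta\mu+tL^{-1}\widetilde B\tilde\beta\ge0
\end{equation}
where $\Delta\eqdef L^{-1}uu'/(u'u)+L^{-2}\widetilde B\widehat G\widetilde B'$ tends to zero and satisfies $\mu'\Delta\mu\ge0$. By complementarity,
\[
 \mu'\bigl(u+tL^{-1}\widetilde B\tilde\beta\bigr)+x'\widehat Gx\le t\beta'x .
\]
For fixed $t$, this bounds $x$ and $\mu$ as $L\to\infty$. By~\eqref{eq:limit}, every accumulation point satisfies~\eqref{eq:vi} for $P$, $\widehat G$, and the input $t\bar\beta$. Hence $x(t)\to\sol(P,\widehat G,t\bar\beta)$ for all $t>0$. By Lemma~\ref{lem:lsc}, this contradicts Proposition~\ref{prop:selfdual}.
\end{proof}

\begin{theorem}\label{thm:main}
For every sufficiently large even $\ell$ and $n=24000\,\ell+1$, there is $C\succ0$ of order $n$ such that the game with $n$ scalar players, pseudogradient $C(x-\one)$, and constraints $x\le0$ has the following properties:
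\begin{itemize}
\item[($i$)] its equilibrium is $x^\star=0$, with multiplier $\lambda^\star>0$;
\item[($ii$)] if $d$ is a positive multiple of $\one$, the homotopy path has exactly one breakpoint, at which all $n$ constraints become active;
\item[($iii$)] for every other $d>0$, the path has at least $2^{\ell-1}/\ell^3$ pieces.
\end{itemize}
In particular, gPAQ takes $2^{\Omega(n)}$ pivots for every tie-free $d$. The same holds for a two-player zero-sum game with $C_{11}=I$, $C_{22}=I$, $C_{12}=-C_{21}'$, and $n$ linearly independent shared constraints.
\end{theorem}
\begin{proof}
Let $C=M^{-1}$, with $M$ from Proposition~\ref{prop:lines}. Then $\lambda^\star=C\one>0$ gives ($i$), and $q=-\one$ in~\eqref{eq:lcp}. Dividing~\eqref{eq:lcp} by $1-t$ gives~\eqref{eq:line} with $r=d$ and $\tau=t/(1-t)\in[0,\infty)$. This transformation preserves the pieces. No piece is lost by restricting to $\tau\ge0$, because $\lambda=0$ for all $\tau\le\min_id_i$. This proves ($iii$). If $d=\alpha\one$, then $w=\max\{\alpha-\tau,0\}\one$ and $\lambda=\max\{\tau-\alpha,0\}C\one$, which proves ($ii$).

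For the last statement, let $C_s=\frac12(C+C')$. By the real normal form of skew-symmetric matrices, there is an invertible $V$ with $V'C_sV=I$ such that $V'(C-C_s)V$ has zero diagonal blocks of orders $(n+1)/2$ and $(n-1)/2$. The game with matrix $V'CV$, linear term $-V'C\one$, and constraints $Vx\le0$ has the same $M$ and $q$ in~\eqref{eq:lcp}.
\end{proof}

\subsection{Consequences for tie-breaking}
In~\cite{BT26}, ties are avoided by taking a strictly increasing ramp for $d$ and perturbing it if necessary. On the games of Theorem~\ref{thm:main}, every ramp and every perturbation that removes the ties gives exponentially many pivots. Lexicographic pivoting, the exact alternative mentioned in~\cite{BT26}, does not help either.

\begin{corollary}\label{cor:lemke}
Let $M\succ0$ be as in Proposition~\ref{prop:lines}. For every covering vector $d>0$, Lemke's algorithm with the lexicographic ratio test takes $2^{\Omega(n)}$ pivots on the LCP $0\le\lambda\perp M\lambda-\one\ge0$.
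\end{corollary}
\begin{proof}
The lexicographic rule performs the pivots of the problem with $q_\epsilon=-\one+(\epsilon,\epsilon^2,\ldots,\epsilon^n)$ for all small $\epsilon>0$~\cite{CPS92}. These pivots trace the unique solution of $0\le\lambda\perp q_\epsilon+\theta d+M\lambda\ge0$ for $\theta\in[0,\infty)$. If $d$ is not a multiple of $\one$, this path has at least $\kappa$ pieces for small $\epsilon$, by Theorem~\ref{thm:main}($iii$), continuity of the solution in $q_\epsilon$, and Lemma~\ref{lem:lsc}.

If $d=\alpha\one$, the path is the part $\tau\le0$ of~\eqref{eq:line} with $r=q_\epsilon$, which is not a multiple of $\one$. For $\tau\ge0$ the solution is $w=0$, $\lambda=M^{-1}(\tau\one-q_\epsilon)>0$. All breakpoints therefore lie in $\tau<0$, and Proposition~\ref{prop:lines} applies.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We have shown that the best tie-free homotopy of gPAQ takes at most $n$ pivots on potential games, but can take $2^{\Omega(n)}$ pivots on strongly monotone games, even with two players. A path with at most $n$ breakpoints always exists, but it may require many constraints to enter at once.

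Both results are existence statements. The vector $d$ of Theorem~\ref{thm:short} is built from the solution, so it does not give a polynomial algorithm. The games of Theorem~\ref{thm:main} come from successive limits. We have not optimized the constants or bounded the condition number or encoding length of these games, and they do not conflict with the fast performance on random instances reported in~\cite{BT26}. It remains open how the length of the best tie-free path depends on the rank of $C-C'$ and on the norm of $C_s^{-1/2}(C-C')C_s^{-1/2}$.

\begin{thebibliography}{99}
\small
\bibitem{ACP16} I. Adler, R.W. Cottle, and J.-S. Pang. Some LCPs solvable in strongly polynomial time with Lemke's algorithm. \emph{Mathematical Programming}, 160:477--493, 2016.
\bibitem{AZ99} N. Amenta and G.M. Ziegler. Deformed products and maximal shadows of polytopes. \emph{Contemporary Mathematics}, 223:57--90, 1999.
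\bibitem{Bal97} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, pages 1--58. Cambridge University Press, 1997.
\bibitem{Bem26} A. Bemporad. Towards a Goldfarb--Idnani variant for strongly monotone linear-quadratic games. arXiv:2605.16002, 2026.
\bibitem{BT26} A. Bemporad and T. Tatarenko. A parametric active-set algorithm for solving monotone generalized Nash equilibrium problems. arXiv:2611.18351, 2026.
\bibitem{BN01} A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. \emph{Mathematics of Operations Research}, 26:193--205, 2001.
\bibitem{Bes96} M.J. Best. An algorithm for the solution of the parametric quadratic programming problem. In \emph{Applied Mathematics and Parallel Computing}, pages 57--76. Physica-Verlag, 1996.
\bibitem{Bla24} A.E. Black. Exponential lower bounds for many pivot rules for the simplex method. arXiv:2403.04886, 2024.
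\bibitem{BX26} A.E. Black and L. Xue. Any proof of polynomial Hirsch must be completely incoherent. arXiv:2607.11628, 2026.
\bibitem{CPS92} R.W. Cottle, J.-S. Pang, and R.E. Stone. \emph{The Linear Complementarity Problem}. Academic Press, 1992.
\bibitem{FP03} F. Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{Fat79} Y. Fathi. Computational complexity of LCPs associated with positive definite symmetric matrices. \emph{Mathematical Programming}, 17:335--344, 1979.
\bibitem{FJS10} J. Fearnley, M. Jurdzi\'nski, and R. Savani. Linear complementarity algorithms for infinite games. arXiv:0909.5653, 2009.
\bibitem{FKPBD14} H.J. Ferreau, C. Kirches, A. Potschka, H.G. Bock, and M. Diehl. qpOASES: A parametric active-set algorithm for quadratic programming. \emph{Mathematical Programming Computation}, 6:327--363, 2014.
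\bibitem{FLN97} K. Fukuda, H.-J. L\"uthi, and M. Namiki. The existence of a short sequence of admissible pivots to an optimal basis in LP and LCP. \emph{International Transactions in Operational Research}, 4:273--284, 1997.
\bibitem{Lem65} C.E. Lemke. Bimatrix equilibrium points and mathematical programming. \emph{Management Science}, 11:681--689, 1965.
\bibitem{Mor94} W.D. Morris. Lemke paths on simple polytopes. \emph{Mathematics of Operations Research}, 19:780--789, 1994.
\bibitem{Mur72} K.G. Murty. On the number of solutions to the complementarity problem and spanning properties of complementary cones. \emph{Linear Algebra and its Applications}, 5:65--108, 1972.
\bibitem{Mur78} K.G. Murty. Computational complexity of complementary pivot methods. \emph{Mathematical Programming Study}, 7:61--73, 1978.
\bibitem{Nas51} J. Nash. Non-cooperative games. \emph{Annals of Mathematics}, 54:286--295, 1951.
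\bibitem{PC85} J.-S. Pang and R. Chandrasekaran. Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. \emph{Mathematical Programming Study}, 25:13--27, 1985.
\bibitem{SvS06} R. Savani and B. von Stengel. Hard-to-solve bimatrix games. \emph{Econometrica}, 74:397--429, 2006.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:nash}}
\label{app:nash}
\begin{proof}
Consider the LCP
\begin{equation}\label{eq:anti}
 0\le p\perp f-Np\ge0 .
\end{equation}
Murty's parity theorem~\cite{Mur72} states that, if all principal minors of the matrix of an LCP are nonzero, then the number of solutions has the same parity for all constant vectors outside a finite union of hyperplanes. For $f<0$, problem~\eqref{eq:anti} has no solution: $p'f=p'Np\ge0$ would force $p=0$, which is infeasible. Hence the number of solutions is even for generic $f$. This holds for every $N\succ0$ of order at least one.

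Now take $f=\lambda^\star+\epsilon v$, with $v$ generic and $\epsilon>0$ small. A solution with support $S$ satisfies $p_S=N_{SS}^{-1}f_S$. There are thus finitely many solutions, and each is close to a solution $\bar p$ for $f=\lambda^\star$. Fix such a $\bar p$, with support $S$, and let $W$ be the set of indices at which both $\bar p$ and $\lambda^\star-N\bar p$ vanish.

If $W=\varnothing$, exactly one perturbed solution is close to $\bar p$. If $W\ne\varnothing$, eliminating $p_S$ puts the nearby solutions in bijection with the solutions of a problem~\eqref{eq:anti} in $p_W$, with matrix and constant vector
\[
 N_{WW}-N_{WS}N_{SS}^{-1}N_{SW}\succ0,\qquad \epsilon\,(v_W-N_{WS}N_{SS}^{-1}v_S).
\]
This vector is generic, so the number of these solutions is even. It follows that the number of solutions $\bar p$ with $W=\varnothing$ is even. One of them is $\bar p=0$, so there is another one.
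\end{proof}

\subsection{Proof of Lemma~\ref{lem:signal}}
\label{app:signal}
\begin{proof}
Let $\phi\eqdef\arccos(1/(3E))$, so that $\phi-\arccos(1/E)\ge2/(3E)>1/(2E)$. For $\epsilon>0$ define
\[
 (G_R\rho)_j\eqdef\epsilon^{2j}e^{\imath\phi}\rho_j,\qquad F\rho\eqdef\sum_j\epsilon^j\rho_j
\]
and let $\rho(t)=\sol(R,G_R,tG_Ra)$. For $t\le1$ we have $\rho(t)=ta$, so $s(t)=0$.

We claim that, for small $\epsilon$, the signal turns by $1/(2E)$ for every $a\in\partial R$. Otherwise there are counterexamples with $\epsilon\to0$ and $a\to\bar a\in\partial R$. Let $j$ be the first index with $\bar a_j\ne0$, and define
\[
 Q\eqdef\{\rho_j:\ \rho\in R,\ \rho_1=\cdots=\rho_{j-1}=0\},\qquad y(t)\eqdef\sol(Q,e^{\imath\phi},te^{\imath\phi}\bar a_j).
\]
By~\eqref{eq:flat}, $Q$ satisfies the hypothesis of Lemma~\ref{lem:planar}. To reach a contradiction, it is therefore enough to prove that
\begin{equation}\label{eq:signal-limit}
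 \epsilon^{-j}s(t)=\sum_i\epsilon^{i-j}(ta_i-\rho_i(t))\ \to\ t\bar a_j-y(t)
\end{equation}
locally uniformly.

Let $t\to\bar t$ along the sequence. Choose $\bar z\in R$ with $\bar z_i=0$ for $i<j$ and $\bar z_j=y(\bar t)$. With $\alpha\eqdef t\sum_{i<j}|a_i|\to0$, the point
\[
 z\eqdef(1-\alpha)\bar z+t(a_1,\ldots,a_{j-1},0,\ldots,0)
\]
belongs to $R$, by convexity and~\eqref{eq:flat}. Test the variational inequality for $\rho=\rho(t)$ with $z$ and divide by $\epsilon^{2j}$. Since $z_i=ta_i$ for $i<j$, we get
\begin{equation}\label{eq:test}
 \cos\phi\sum_{i<j}\bigl|\epsilon^{i-j}(\rho_i-ta_i)\bigr|^2+\bigl\langle e^{\imath\phi}(\rho_j-ta_j),\rho_j-z_j\bigr\rangle\le O(\epsilon^2).
\end{equation}
The second term is bounded, so $\rho_i\to0$ for $i<j$, and every accumulation point $\hat y$ of $\rho_j$ lies in $Q$. Along the corresponding subsequence, the second term tends to
\[
 \bigl\langle e^{\imath\phi}(y(\bar t)-\bar t\bar a_j),\hat y-y(\bar t)\bigr\rangle+\cos\phi\,|\hat y-y(\bar t)|^2
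\]
whose first summand is nonnegative by the definition of $y(\bar t)$. Hence~\eqref{eq:test} forces $\hat y=y(\bar t)$, and the sum over $i<j$ in~\eqref{eq:test} tends to zero. The terms with $i>j$ in~\eqref{eq:signal-limit} are $O(\epsilon)$. This proves~\eqref{eq:signal-limit} and the claim.

Fix such an $\epsilon$. By Lemma~\ref{lem:cont}, an interval on which $s$ turns for a given $a$ also works in a neighborhood of $a$, with $|s|$ bounded away from zero. Finitely many such neighborhoods cover $\partial R$. This gives a common $T$ and a common positive lower bound on $|s|$, which becomes $1$ after rescaling $F$.
\end{proof}

\end{document}
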